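# Best of both worlds: Short proofs for stochastic & adversarial best-arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbasi-Yadkori, Bartlett, Gabillon, Malek, and Valko determined, up to log factors, how well a learner can identify the best arm of a stochastic bandit if it must also withstand adversarial rewards. Their result consists of a lower bound for all learners and an upper bound for their algorithm P1. We give short, self-contained proofs of both, with better constants. For the upper bound, we count the rounds in which one arm can lead another. A single induction on time then replaces the hierarchy of virtual phases and gives a rate in closed form. For the lower bound, all arms share the same noise, so that only one cumulative gap is random.

## 1. Introduction

In fixed-budget best-arm identification, a *learner* samples $K$ *arms* for $n$ rounds and then names the arm it believes to be best. When rewards are stochastic, it pays to concentrate on the promising arms (Audibert et al., 2010). An *adversary* can exploit this by making the best arm look poor early in the game.

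Abbasi-Yadkori et al. (2018) quantified this conflict. We refer to their corrected 2026 version as ABGMV. Their **best of both worlds (BOB)** result has two halves. First, the stochastic error of a robust learner cannot in general decay faster than $\exp(-Cn/H_{\rm BOB})$, where $H_{\rm BOB}$ depends on the gaps. Second, the algorithm P1 is robust and attains this exponent up to log factors.

The main **challenge** in analyzing P1 is a circularity: the ranking of the arms sets the variance of the estimates, and the estimates set the ranking. ABGMV resolve it with $K-1$ virtual phases. This raises a question: *Can the circularity be resolved in one step?*

**Our contributions.** We show that it can, and we prove both halves at full strength.

- *Upper bound (Theorem 2).* We use one concentration event and a deterministic induction. The argument needs no comparison times, nested ranking events, doubled-gap ranks, or union bound over rounds and pairs of arms. The prefactor drops from $2K^3n$ to $3K$. A telescoping sum (Lemma 3) recovers the original statement.
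- *Lower bound (Theorem 1).* We keep the plan of ABGMV: find a rarely pulled arm, raise its mean partway through the game, and change measure. We simplify the instances. Concentration for all $K$ arms becomes one second-moment estimate, the comparison of complexities takes one line, and no case distinctions remain.

The only non-elementary tool that we cite is Ville's inequality. ABGMV also prove two theorems about the purely adversarial problem, which we neither use nor revisit.

**Related work.** The closest work is ABGMV, whose proofs are the simplest earlier ones that we know. Xiong et al. (2024) extend P1 to linear bandits. Their analysis also uses a family of virtual events, and their prefactor also grows with the horizon. Maynard-Zhang et al. (2026) give matching bounds for non-stationary linear bandits, without the stochastic requirement.

Our tools are known. The exponential supermartingale goes back to Freedman (1975), and Auer et al. (2002) use one for importance-weighted estimates. See Howard et al. (2020) for its time-uniform use. We take the idea of shared noise from Gerchinovitz and Lattimore (2016), whose Remark 1 notes that it saves a concentration argument in regret lower bounds. The change of measure is that of Kaufmann et al. (2016), proved here by the usual Donsker–Varadhan argument. To our knowledge, the counting argument for P1 and the closed form of its complexity are new.

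## 2. Problem formulation

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. A table $g\in[0,1]^{K\times n}$ is generated before the game, independently of the learner's random seed. In round $t$, the learner picks an arm $I_t$ and sees only $g_{I_t,t}$. After round $n$, it recommends an arm $J_n$. Every problem is assumed to have a unique best arm.

**Adversarial case.** The table is deterministic, and the best arm maximizes $G_k=\sum_t g_{k,t}$. The gap of arm $k$ is $|G_k-\max_{j\ne k}G_j|/n$. We write $e_{{\rm ADV}(g)}(n)$ for the probability that $J_n$ is not the best arm.

**Stochastic case.** The columns of $g$ are i.i.d., and the best arm maximizes the mean $\mu_k$. The gap of arm $k$ is $|\mu_k-\max_{j\ne k}\mu_j|$, and the probability of error is $e_{\rm STO}(n)$. Since the learner sees one entry per column, dependence within a column does not affect $e_{\rm STO}(n)$.

**Notions of complexity.** Let $L=\sum_{k=1}^K1/k$. For sorted gaps $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le1$, define
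$$
H_{\rm UNIF}=\frac K{\Delta_1^2},\qquad
H_{\rm BOB}=\max_{k\in[K]}\frac{k}{\Delta_1\Delta_k},\qquad
H_\Sigma=\sum_{k=1}^K\frac1{\Delta_1\Delta_k}.
$$
The terms of $H_\Sigma$ are nonincreasing, and the $k$-th is at most $H_{\rm BOB}/k$. As for the two complexities of Audibert et al. (2010), this gives
$$
H_{\rm BOB}\le H_\Sigma\le LH_{\rm BOB}.\tag{1}
$$
ABGMV state their upper bound with $H_{\rm P1}=\min_aH_{\rm P1}(a)$, where
$$
H_{\rm P1}(a)=L\max_{k\in[K]}\frac{\sum_{i=k}^Ki(a_i-a_{i+1})+\frac1{24}Ka_k\Delta_k}{a_k^2\Delta_k^2}.
$$
The minimum is over *schedules* $1=a_1=a_2\ge\dots\ge a_K>a_{K+1}=0$ in which every $na_k$ is an integer.

**Class of problems.** Fix reference gaps $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le1/8$ and $c\ge1$. A table or stochastic problem lies in $\mathcal C_c$ if one exceptional arm has its gap in $[\Delta_1/c,c\Delta_1]$ and every other arm $j$ has its gap in $[\Delta_j/c,c\Delta_j]$. This is the class $\boldsymbol\Delta_c$ of ABGMV.

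## 3. The best of both worlds lower bound

**Theorem 1 (Lower bound).** *Fix reference gaps with complexity $H_{\rm BOB}$, a learner, and a horizon $n\ge4/\Delta_1^2$. There is a stochastic problem ${\rm STO}\in\mathcal C_2$, whose own complexity satisfies $H^{\rm STO}_{\rm BOB}\le H_{\rm BOB}$, with the following property. If*
$$
e_{\rm STO}(n)<\frac14\exp\left(-\frac{256\,n}{H_{\rm BOB}}\right),
$$
*then some deterministic table $g\in\mathcal C_2$ has $e_{{\rm ADV}(g)}(n)>1/3$.*

**Remark.** The theorem "Lower bound for the BOB challenge" in Section 4 of ABGMV has the same form, with

- the horizon condition $K\exp(-n\Delta_1^2/128)\le1/32$,
- the premise $e_{\rm STO}(n)\le\frac1{64}\exp(-2048n/H^{\rm STO}_{\rm BOB})$,
- the class $\mathcal C_4$ and the conclusion $e_{{\rm ADV}(g)}(n)\ge1/16$.

Their horizon condition and premise imply ours, and $\mathcal C_2\subseteq\mathcal C_4$. Hence Theorem 1 contains their theorem.

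**Sketch of the proof** *(full proof in Appendix A)*: In a base problem, the rewards of all arms are shifts of one coin toss. In STO, we bias the coin of a rarely pulled arm $k$ so that it lies $\Delta_1$ above arm 1. The adversary delays this bias just long enough that arm $k$ ends about $\Delta_1$ below arm 1. Every other arm trails arm 1 by exactly its reference gap. Only the few pulls of arm $k$ during the delay distinguish the two problems.

## 4. An analysis of P1 without phases

The algorithm P1 of ABGMV starts from $\tilde G_{k,0}=0$ for all $k$.

> **For** $t=1,\dots,n$:
>
> ▸ Let $r_{k,t}\in[K]$ be the rank of arm $k$ in decreasing order of $\tilde G_{\cdot,t-1}$, with any tie-breaking.
>
> ▸ Draw $I_t=k$ with probability $p_{k,t}=1/(Lr_{k,t})$.
>
> ▸ For all $k$, set $\tilde g_{k,t}=g_{k,t}\mathbf 1\{I_t=k\}/p_{k,t}$ and $\tilde G_{k,t}=\tilde G_{k,t-1}+\tilde g_{k,t}$.
>
> **Recommend** any $J_n\in\arg\max_k\tilde G_{k,n}$.

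**Theorem 2 (Upper bounds).** *For every horizon $n$, every stochastic problem, and every table $g$, P1 satisfies*
$$
e_{\rm STO}(n)\le3K\exp\left(-\frac n{36LH_\Sigma}\right)
\quad\text{and}\quad
e_{{\rm ADV}(g)}(n)\le K\exp\left(-\frac n{8LH_{\rm UNIF}(g)}\right).
$$

**Sketch of the proof** *(full proof in Appendix B)*: The accumulated conditional variance of $\tilde G_{k,t}$ is at most $L$ times the sum of the ranks of arm $k$. This sum is at most the number of pairs (round, arm $j$) in which $j$ leads or ties $k$. We count these pairs arm by arm. While the estimates stay within linear envelopes around their means, arm $j$ can lead $k$ only until a time proportional to $1/\Delta_j$. The resulting variance is small enough to keep the estimates within the envelopes. The adversarial case is a Chernoff bound.

The next lemma shows that the optimization over schedules has a closed-form value, up to constants.

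**Lemma 3 (Closed form for $H_{\rm P1}$).** *For every $n$, we have $LH_\Sigma\le2H_{\rm P1}$. If $n\ge\Delta_K/\Delta_1$, then also $H_{\rm P1}\le\frac{49}{24}LH_\Sigma$ and $H_{\rm P1}\le2L^2H_{\rm BOB}$.*

The proof is in Appendix C. Combining Theorem 2 with the first inequality of the lemma, or with (1), gives the following.

**Corollary 4.** *For every $n$, P1 satisfies*
$$
e_{\rm STO}(n)\le3K\exp\left(-\frac n{72H_{\rm P1}}\right)
\quad\text{and}\quad
e_{\rm STO}(n)\le3K\exp\left(-\frac n{36L^2H_{\rm BOB}}\right).
$$

**Remark.** The theorem "Upper bounds for P1" in Section 5 of ABGMV states that
$$
e_{\rm STO}(n)\le2K^3n\,e^{-n/(128H_{\rm P1})}
\quad\text{and}\quad
e_{{\rm ADV}(g)}(n)\le Ke^{-3n/(40LH_{\rm UNIF}(g))}.
$$
These follow from Corollary 4 and Theorem 2, respectively. Their corollary consists of the last inequality of Lemma 3 and the bound $e_{\rm STO}(n)\le2K^3n\,e^{-n/(256L^2H_{\rm BOB})}$, so it follows as well.

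## 5. An extension

**Approximately best arms.** Xiong et al. (2024) also bound the probability that their algorithm returns an arm that is far from optimal. For P1, such a bound needs no further argument. Fix $\eta\in(0,1]$ and let $d_j=\max_k\mu_k-\mu_j$. The stochastic proof in Appendix B applies unchanged with every $\Delta_j$ replaced by $\max(d_j,\eta)$. It gives
$$
\mathbb P(d_{J_n}\ge\eta)\le3K\exp\left(-\frac{n\eta}{36L\sum_j1/\max(d_j,\eta)}\right),
$$
even when the best arm is not unique.

## Appendix A. Lower bound: Proof of Theorem 1

Put $d_1=0$. For $k\ge2$, put
$$
d_k=\Delta_k,\qquad
\varepsilon_k=\Delta_k+\Delta_1\in\left[2\Delta_1,\tfrac14\right],\qquad
m_k=\lfloor2n\Delta_1/\varepsilon_k\rfloor\le n.
$$
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The problem BASE has rewards
$$
g_{j,t}=\tfrac14-d_j+\tfrac34\,\mathbf 1\{U_t\le\tfrac13\}\in[0,1],
$$
with means $\frac12-d_j$. To *boost* arm $k$ in a round, we replace its threshold $\frac13$ by $v_k=\frac13+\frac43\varepsilon_k\le\frac23$. The arm keeps its two possible values, and its mean becomes $\frac12+\Delta_1$.

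**A rarely pulled arm.** Let $N_k$ be the number of pulls of arm $k$ in the first $m_k$ rounds. Let $i$ maximize $i/\Delta_i$. Then $i\ge2$ because $\Delta_1=\Delta_2$, so the set $S=\{k:i/2<k\le i\}$ omits arm 1. It has at least $i/2$ elements.

For $k\in S$, the choice of $i$ gives $\Delta_k\ge\Delta_i/2$, and thus $\varepsilon_i/2\le\varepsilon_k\le\varepsilon_i\le2\Delta_i$. Hence $\sum_{k\in S}N_k\le\max_{k\in S}m_k\le4n\Delta_1/\varepsilon_i$. We can therefore fix $k\in S$ with
$$
\varepsilon_k^2\,\mathbb E_{\rm BASE}[N_k]\le\frac{8n\Delta_1\varepsilon_i}{i}\le\frac{16n\Delta_1\Delta_i}{i}=\frac{16n}{H_{\rm BOB}}.\tag{2}
$$
Let STO boost arm $k$ in all rounds, and let ADV boost it only in rounds $t>m_k$. Set
$$
p=\mathbb P_{\rm ADV}(J_n=1)\quad\text{and}\quad q=\mathbb P_{\rm STO}(J_n=1).
$$

**The stochastic problem.** In STO, arm $k$ is best, so $e_{\rm STO}(n)\ge q$. Arms $k$ and $1$ have gap $\Delta_1$, and every other arm $j$ has gap $\Delta_j+\Delta_1$. Thus ${\rm STO}\in\mathcal C_2$, with $k$ as the exceptional arm. The two smallest gaps equal those of the reference profile. Every other arm $j$ has rank at most $j+1$, and $\frac{j+1}{\Delta_j+\Delta_1}\le\max\{\frac j{\Delta_j},\frac1{\Delta_1}\}$. Hence $H^{\rm STO}_{\rm BOB}\le H_{\rm BOB}$.

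**The adversarial problem.** Every table drawn from ADV has $G_1-G_j=n\Delta_j$ for $j\notin\{1,k\}$. Also, $G_1-G_k=n\Delta_k-\frac34Z$ with $Z\sim{\rm Binomial}(n-m_k,\frac43\varepsilon_k)$. So the variable $D=G_1-G_k-n\Delta_1$ has mean $m_k\varepsilon_k-2n\Delta_1\in[-\frac14,0]$ and variance at most $9n/64$. Thus $\mathbb E[D^2]\le n/4$, and Markov's inequality gives
$$
\mathbb P_{\rm ADV}\left(|D|>\frac{n\Delta_1}2\right)\le\frac1{n\Delta_1^2}\le\frac14.
$$
When $|D|\le n\Delta_1/2$, arm 1 is the unique best arm, arms $1$ and $k$ have gaps in $[\Delta_1/2,3\Delta_1/2]$, and the table lies in $\mathcal C_2$.

Now suppose that the learner errs with probability at most $1/3$ on every table in $\mathcal C_2$. Then $p\ge\frac34\cdot\frac23=\frac12$. It remains to bound $q$ from below.

**Change of measure.** Given the learner's seed, a sequence of observed rewards determines all actions and $J_n$. Since the columns are independent, the probability of the sequence is a product with one factor per round. The factors under ADV and STO agree except in the rounds counted by $N_k$. In those rounds, the larger reward has probability $u=\frac13$ under ADV and $v=v_k$ under STO.

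Thus the same sequences are possible in both problems, and in particular $q>0$. Let $\Lambda$ be the log-likelihood ratio of ADV to STO. Conditioning each of its terms on the past, and then using $\log x\le x-1$, gives
$$
\mathbb E_{\rm ADV}[\Lambda]
=\mathbb E_{\rm ADV}[N_k]\left(u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\right)
\le\mathbb E_{\rm ADV}[N_k]\,\frac{(v-u)^2}{v(1-v)}.
$$
The last fraction is at most $8\varepsilon_k^2$, because $v-u=\frac43\varepsilon_k$ and $v(1-v)\ge\frac29$. Since ADV and BASE coincide through round $m_k$, (2) yields $\mathbb E_{\rm ADV}[\Lambda]\le128n/H_{\rm BOB}$. By Jensen's inequality,
$$
2\ge\mathbb E_{\rm STO}\left[q^{-\mathbf 1\{J_n=1\}}\right]
=\mathbb E_{\rm ADV}\left[q^{-\mathbf 1\{J_n=1\}}e^{-\Lambda}\right]
\ge q^{-p}e^{-\mathbb E_{\rm ADV}[\Lambda]}
\ge q^{-1/2}e^{-128n/H_{\rm BOB}}.
$$
Therefore $e_{\rm STO}(n)\ge q\ge\frac14e^{-256n/H_{\rm BOB}}$. This is the contrapositive of the claimed implication. ∎

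## Appendix B. Upper bound: Proof of Theorem 2

Label the arms from best to worst. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and the ranks $r_{\cdot,t}$. Then
$$
0\le\tilde g_{k,t}\le KL\quad\text{and}\quad\mathbb E_t[\tilde g_{k,t}^2]\le1/p_{k,t}=Lr_{k,t}.
$$
The mean $\mathbb E_t[\tilde g_{k,t}]$ is $\mu_k$ in the stochastic case and $g_{k,t}$ in the adversarial case. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$
\mathbb E_t[e^Y]\le\exp\left(\mathbb E_t[Y]+\mathbb E_t[Y^2]\right)\quad\text{whenever }|Y|\le1.\tag{3}
$$
We also use the inequality of Ville (1939): for $c>0$, a nonnegative supermartingale that starts at $1$ ever enters $[c,\infty)$ with probability at most $1/c$.

**The stochastic case.** Define
$$
d_k=\mu_1-\mu_k,\qquad z=n\Delta_1,\qquad W=\sum_{j=1}^K\frac1{\Delta_j},\qquad\lambda=\frac1{6LW},
$$
$$
M_k(t)=\tilde G_{k,t}-t\mu_k,\qquad R_k(t)=\sum_{s=1}^tr_{k,s}.
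$$
Since $W\ge K$, (3) applies to $Y=\pm\lambda\tilde g_{k,t}$. So for each arm and each sign, $\exp(\pm\lambda M_k(t)-\lambda^2LR_k(t))$ is a supermartingale that starts at $1$. Apply Ville's inequality to these $2K$ processes with $c=e^{\lambda(z-1)/6}$. Outside an event of probability at most
$$
2K\exp\left(-\frac{z-1}{36LW}\right)\le3K\exp\left(-\frac n{36LH_\Sigma}\right),
$$
we have
$$
6|M_k(t)|<\frac{R_k(t)}W+z-1\qquad\text{for all }k\in[K]\text{ and }t\le n.\tag{4}
$$

The rest of the argument is deterministic. Assuming (4), we show by induction on $t=0,\dots,n$ that
$$
3|M_k(t)|<z+td_k\qquad\text{for all }k\in[K].\tag{5}
$$
First note that, if (5) holds at time $s$, then
$$
\tilde G_{j,s}\ge\tilde G_{k,s}\quad\Longrightarrow\quad sd_j<z+2sd_k.\tag{6}
$$
Indeed, the left side gives $3s(d_j-d_k)\le3M_j(s)-3M_k(s)<2z+sd_j+sd_k$.

Claim (5) is clear at time $0$. Let $1\le t\le n$, assume (5) at all times $s<t$, and fix $k$. Suppose that $\tilde G_{j,s}\ge\tilde G_{k,s}$ at some time $s<t$. Then $s\Delta_j<z+2td_k$. This follows from (6) when $j\ne1$, and from $s<n$ when $j=1$. As $\Delta_j\le1$, at most $(z+2td_k+1)/\Delta_j$ integers $s\ge0$ satisfy this inequality. Therefore
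$$
R_k(t)\le\sum_{j=1}^K\#\left\{0\le s<t:\tilde G_{j,s}\ge\tilde G_{k,s}\right\}\le W(z+2td_k+1).
$$
Substituting into (4) gives $6|M_k(t)|<2z+2td_k$, which is (5) at time $t$.

Finally, apply (6) with $s=n$, $k=1$, and $j=J_n$. It gives $d_{J_n}<\Delta_1$, so $J_n=1$.

**The adversarial case.** Let $\Delta_1$ be the smallest gap of $g$, and let $\lambda=\Delta_1/(4KL)$. Fix $j\ne1$ and put $Y_t=\lambda(\tilde g_{j,t}-\tilde g_{1,t})$. At most one of the two estimates is nonzero, so $|Y_t|\le1$ and $\mathbb E_t[Y_t^2]\le2\lambda^2KL$. Also, $\mathbb E_t[Y_t]=\lambda(g_{j,t}-g_{1,t})$ is deterministic, and these means sum to at most $-\lambda n\Delta_1$. If $J_n=j$, then $\sum_tY_t\ge0$. Applying (3) in each round gives
$$
\mathbb P(J_n=j)\le\mathbb E\left[e^{\sum_tY_t}\right]\le\exp\left(-\lambda n\Delta_1+2n\lambda^2KL\right)=\exp\left(-\frac{n\Delta_1^2}{8KL}\right).
$$
Summing over $j\ne1$ completes the proof. ∎

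## Appendix C. On the complexities: Proof of Lemma 3

For a schedule $a$, let $h=H_{\rm P1}(a)/L$ and $A_k=\sum_{i\ge k}a_i$, with $A_{K+1}=0$. Summation by parts gives
$$
\sum_{i=k}^Ki(a_i-a_{i+1})=A_k+(k-1)a_k\in[A_k,A_1].\tag{7}
$$

**Lower bound on $H_{\rm P1}$.** By (7), $A_k\le ha_k^2\Delta_k^2$ for every $k$. In particular, $A_1\le h\Delta_1^2$. The standard telescoping bound for square roots then gives
$$
\sum_{k}\frac1{\Delta_k}\le\sqrt h\sum_k\frac{A_k-A_{k+1}}{\sqrt{A_k}}\le2\sqrt h\sum_k\left(\sqrt{A_k}-\sqrt{A_{k+1}}\right)=2\sqrt{hA_1}\le2h\Delta_1.
$$
Thus $LH_\Sigma\le2H_{\rm P1}(a)$ for every schedule $a$.

**Upper bounds on $H_{\rm P1}$.** These are not needed for any of the error bounds. Let $n\ge\Delta_K/\Delta_1$, and take the schedule $a_k=\lceil n\Delta_1/\Delta_k\rceil/n$ of ABGMV. It satisfies $a_1=1$ and $\Delta_1\le a_k\Delta_k\le2\Delta_1$. By (7),
$$
h\le\frac{A_1}{\Delta_1^2}+\frac K{24\Delta_1}\le\left(\frac1{\Delta_1^2}+2\sum_{k=2}^K\frac1{\Delta_1\Delta_k}\right)+\frac{H_{\rm BOB}}{24}.
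$$
The term in parentheses is at most $2H_\Sigma$, so (1) gives $h\le\frac{49}{24}H_\Sigma$. The same term is at most $(2L-1)H_{\rm BOB}$, because $1/(\Delta_1\Delta_k)\le H_{\rm BOB}/k$. Hence also $h\le2LH_{\rm BOB}$. ∎
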